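# A Polynomial Hirsch Bound for Staircase Linear Programs with Two State Variables and Periods of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of moves between adjacent extreme points that are needed in finite-horizon truncations of dynamic linear programs. Suppose the feasible region is bounded, each of $N$ periods has at most $r$ equations, at most two state variables link consecutive periods, and $K$ further constraints span the horizon. We prove that any two extreme points are joined by an edge path of length polynomial in $N$, with degree depending only on $r$ and $K$. The data are arbitrary real numbers and may vary over time. With a fixed number of side constraints, polynomial bounds also hold for dynamic allocation of three resources and for non-stationary Markov decision problems with a bounded number of states. The paths need not be monotone in the objective, and the case of three or more general state variables remains open.

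## 1 Introduction

This paper studies the graphs of *staircase linear programs*, in which constraints are grouped by time period and each period affects the next through a few state variables. These programs model production planning, resource allocation, linear control and Markov decision problems. They also arise as finite-dimensional projections, or *shadows*, of countably infinite linear programs (CILPs).

Anderson and Nash [2] asked how far the Simplex method extends to infinite linear programs. The Shadow Simplex method of Ghate, Sharma and Smith [10] pivots in shadows of increasing horizon, using the fact that their extreme points lift to the infinite problem [5]. Later work developed infinite-dimensional Simplex methods for non-stationary Markov decision problems [11] and, under regularity conditions, for wider classes [9, 20]. Each stage of the method in [10] is finite, but no bound is given on its length. We ask whether the $N$th stage can be completed in a number of pivots polynomial in $N$, whatever the data.

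This is the polynomial Hirsch conjecture for staircase programs. The *diameter* of a polytope is the largest number of edges needed to join two of its vertices. The original Hirsch bound is false [19], and the published general bounds are superpolynomial. For dimension $\delta$ and $n$ facets they include Larman's $2^{\delta}n$ [16] and the $n^{\log_2\delta+2}$ of Kalai and Kleitman [14], refined in [17, 22]. Polynomial bounds for totally unimodular matrices [7] and matrices with small subdeterminants [3] do not cover our problems, whose subdeterminants can grow exponentially with the horizon. Joining two polyhedra through one constraint was studied in [4]. Fast algorithms for programs of small treewidth [6] and the recently announced strongly polynomial algorithm for linear programming [23] do not by themselves bound diameters. Natura's polynomial bound [18] concerns circuit walks, which may leave the edges.

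We prove a polynomial bound for two state variables, a bounded number of equations per period, and any fixed number of side constraints (Theorem 2.4). We know of no earlier polynomial bound for this class. It allows arbitrary coefficients, and it contains standard worst-case examples for both the Simplex method and interior point methods.

The main tool holds in every fixed state dimension $d$. When periods have bounded size, polynomially many faces with state dimension $d-1$ connect any two vertices (Theorem 3.7). These faces may have large periods, so a second argument is needed. We supply it for state dimension one (Theorem 3.12), but we have not been able to do so in higher dimensions.

Our recursion on faces adapts the halving arguments of Kalai and Kleitman [13, 14]. We also use a parametric objective [8] and counting arguments of Shapley–Folkman type [21]. The new point is that a recursive call can be split into two blocks of periods that move simultaneously, so that their costs add.

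## 2 Problem Formulation, Preliminary Results and Examples

We consider the problem

$$P(N)\qquad \min \sum_{t=1}^N c_tx_t$$

$$B_{t-1}x_{t-1}+A_tx_t=b_t,\quad x_t\ge 0,\quad t=1,\ldots,N,\qquad\qquad \sum_{t=1}^N C_tx_t=g,$$

where the term $B_0x_0$ is absent. The last system consists of $K\ge0$ *side constraints*. The vectors $x_t$ may have any finite dimension.

**Assumption 2.1. Boundedness:** *The feasible region of $P(N)$ is non-empty and bounded.*

**Assumption 2.2. Period Size:** *Every $A_t$ has at most $r$ rows.*

**Assumption 2.3. State Dimension:** *Every $B_t$ has rank at most $d$.*

The last assumption says that $d$ numbers summarize the effect of one period on the next. We do not assume non-degeneracy.

**Theorem 2.4. Polynomial Diameter:** *For all $r$ and $K$ there is a constant $\kappa$ such that, under Assumptions 2.1–2.3 with $d=2$, the feasible region of $P(N)$ has diameter at most $(2N)^\kappa$.*

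For the infinite problem, take $K=0$ and $N=\infty$. Call a truncation *extendable* if each of its feasible solutions continues to a feasible solution of the infinite problem.

**Corollary 2.5.** *Suppose the infinite problem is feasible and satisfies Assumptions 2.2 and 2.3 with $d=2$, and all its truncations are extendable. Suppose its feasible solutions satisfy $x_t\le u_t$, where $\sum_{t>N}|c_t|u_t\le C\alpha^N$ and $0<\alpha<1$. Then stage $N$ of the Shadow Simplex method can reach its optimum along at most $(2N)^\kappa$ edges, not necessarily improving ones. For $0<\epsilon<C$, a total number of edge moves polynomial in $1+\log(C/\epsilon)/(1-\alpha)$ yields a vertex that lifts to an $\epsilon$-optimal extreme point.*

The count does not include the Phase I computation that starts each stage. All proofs are in Appendix A. They use the following geometric form of the problem.

**Definition 2.6.** *A chain of type $(d,K)$ consists of polytopes $R_1,\ldots,R_N$, called periods, and affine maps $\mathrm{in},\mathrm{out}:R_t\to\mathbb R^d$ and $\sigma:R_t\to\mathbb R^K$ for each $t$. For a block, that is, an interval $I=\{i,\ldots,j\}$, let*

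$$P_I=\Big\{w\in\prod_{t\in I}R_t:\ \mathrm{out}(w_t)=\mathrm{in}(w_{t+1}),\ i\le t<j\Big\},$$

$$\partial_Iw=\Big(\mathrm{in}(w_i),\ \mathrm{out}(w_j),\ \sum_{t\in I}\sigma(w_t)\Big).$$

*A fiber of $P_I$ is a non-empty level set of $\partial_I$. A staircase polytope is a fiber of $P_{\{1,\ldots,N\}}$. Its size $n$ is $N$ plus the total number of facets of its periods.*

The components of $\sum_t\sigma(w_t)$ are the *side functions*. Any linear function of $w$ can be appended to them.

**Lemma 2.7.** *Under Assumptions 2.1–2.3, any two vertices of the feasible region lie in a face that is affinely isomorphic to a staircase polytope of type $(d,K)$ with $N$ periods, each having at most $2(r+d+K)+2d+1$ facets.*

We use the next two lemmas to pass from faces to edges.

**Lemma 2.8.** *Suppose two vertices of a polytope lie in a connected set covered by $M$ faces, each of diameter at most $\Delta$. Then their distance is at most $M\Delta$.*

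**Lemma 2.9.** *([16]) A polytope of dimension at most $\delta$ with at most $n$ facets has diameter at most $2^\delta n$.*

The *carrier* of a point in a polytope is the smallest face containing it. Write $G_t(w)$ for the carrier of $w_t$ in $R_t$. The carrier of $w$ in $P_I$, or in its fiber, is obtained by intersecting that polytope with $\prod_tG_t(w)$. Call $w$ *basic* if it is a vertex of its fiber.

Consider the directions $(\xi_t)_{t\in I}$, with $\xi_t$ parallel to $G_t(w)$, that preserve the linking equations and both end states of $I$. The dimension of this vector space is the *freedom* $\varphi_I(w)$. It does not depend on the side functions.

**Lemma 2.10.** *Let $w\in P_I$ and let $J\subseteq I$ be a block.*

1. *$\varphi_J(w)\le\varphi_I(w)$. Also, $\varphi_I(w')\le\varphi_I(w)$ for every $w'$ in the carrier of $w$.*
2. *If $I$ is partitioned into blocks $J_1,\ldots,J_k$, then $\varphi_I(w)\le\sum_i\varphi_{J_i}(w)+(k-1)d$.*
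3. *$\sum_{t\in I}(\dim G_t(w)-d)\le\varphi_I(w)+d$.*
4. *If the carrier of $w$ in its fiber has dimension $\delta$, then $\delta\le\varphi_I(w)\le\delta+K$. The carrier in $P_I$ has dimension at most $\varphi_I(w)+2d$.*
5. *If $w$ is basic, so is its restriction $w_J$.*

### 2.1 Examples

**Control in the plane:** Let $s_t=F_ts_{t-1}+H_tu_t+b_t$ with $s_0$ given. Require each $s_t\in\mathbb R^2$ to lie in a polygon and each $u_t$ to lie in a box. The controls and the sides of the polygons can be spread over additional periods, one each. With a fixed number of side constraints, the diameter is therefore polynomial in the total number of controls and sides.

**Worst-case examples:** The Klee–Minty cubes [15] have one state variable. Goldfarb's cubes [12] have two, as do the programs with exponentially winding central paths in [1]. Theorem 2.4 covers every bounded program with these patterns of coefficients, and its sections by a fixed number of arbitrary hyperplanes.

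**Why edges are counted in shadows:** Let $\{q_t\}$ be dense in $[0,1]$ and impose

$$s_1\in[0,1],\qquad s_{t+1}=s_t,\qquad |s_t-q_t|\le y_t\le 3-|s_t-q_t|,\quad t=1,2,\ldots.$$

There is one state variable and all truncations are extendable. A feasible segment along which the state changes has an interior point with $s_t=q_t$ for some $t$. At that point $0<y_t<3$, so $y_t$ can be varied alone. Thus no edge of the infinite feasible region changes the state, although every shadow has polynomial diameter.

## 3 Reducing the State Dimension

A *wall* is a non-empty face of some $R_t$ of dimension less than $d$. A point $w$ lies on this wall if $w_t$ does. While it stays there, the states next to period $t$ have fewer than $d$ degrees of freedom. We first treat regions that meet no wall.

### 3.1 Moving between walls

For $x,y\in P_I$, put $z(\lambda)=(1-\lambda)x+\lambda y$. For each block $J\subseteq I$, define

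$$Z_J=\{(\lambda,w)\in[0,1]\times P_J:\ \partial_Jw=\partial_Jz(\lambda)\}.$$

We call $Z_I$ the *tube* of $x$ and $y$, and write $Z_J(\lambda)$ for the fiber at *level* $\lambda$. Every point of $Z_J$ extends to a point of $Z_I$ by using $z(\lambda)$ outside $J$. A *route* is a polygonal line in a tube along which the level never decreases. Its segments are its *legs*.

**Lemma 3.1. Synchronization:** *Finitely many routes starting at level $0$ can be traversed together, at equal levels, until one of them ends below level $1$ or all have ended. The joint route has at most as many legs as the separate routes have in total.*

Split $I$ into its first $\lceil |I|/2\rceil$ periods and the rest, and continue down to single periods. This gives the *bisection tree* of $I$.

A *purification* of $z\in P_I$ assigns to each block $J$ of the tree a vertex $z^J$ of the fiber through $z_J$. If $J$ has children $J_1,J_2$, we require $z^J$ to lie in the carrier of $(z^{J_1},z^{J_2})$. Purifications can be chosen from the leaves upward. For basic $z$ we always take $z^J=z_J$.

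**Lemma 3.2. Merging:** *Suppose the tube of $x,y\in P_I$ meets no wall and at most $q$ facets of each period. Fix purifications of $x$ and $y$. There is a route from $(0,x^I)$ to $(1,y^I)$ on which $\varphi_I\le K+1$, with at most*

$$2^{q+2}(2v)^{\lceil\log_2|I|\rceil}$$

*legs, where $v=(q(2d+2K+2)+2)^{d+2K+3}$.*

In the absence of walls, only a bounded number of periods can obstruct motion within a face of bounded dimension. Each level of the tree therefore costs a constant factor.

### 3.2 Moving along walls

**Definition 3.3.** *A chain is $(L,D)$-navigable if the following holds after at most two arbitrary side functions are appended. Whenever $x,y$ are basic points of some $P_I$ whose tube meets no wall, there is a route from $(0,x)$ to $(1,y)$ with at most $L$ legs on which $\varphi_I\le D$.*

Call a point $w$ *$D$-good* if $\varphi_J(w)\le D$ for every block $J$ in which $w$ lies on no wall.

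The procedure below takes a block $I$, a basic point $x\in P_I$, a point $y\in P_I$, and a set $\mathcal S$ of walls in $I$. It builds a route from $(0,x)$ in the tube $Z$ of $x$ and $y$. It stops as soon as a step ends at a basic point that is at level $1$ or on a wall outside $\mathcal S$.

**Algorithm 3.4. Climb**

1. *Discard from $\mathcal S$ the walls that $Z$ does not meet. If none remain, use navigability to reach level $1$ or a wall (see Appendix A.6).*
2. *The height of a wall is the largest level at which $Z$ meets it. Let $\mathcal U$ consist of the $\lceil|\mathcal S|/2\rceil$ highest walls of $\mathcal S$. Order $\mathcal U$ by period and remove $\lfloor|\mathcal U|/3\rfloor$ walls from each end. Call the remainder $\mathcal T$.*
3. *Run Climb with $\mathcal S\setminus\mathcal T$. Unless the procedure stops, this reaches a point $(\lambda_1,p)$ on a wall $W\in\mathcal T$, in some period $t$.*
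4. *Let $(\lambda_2,p')$ be a highest point of $Z$ on $W$. Move period $t$ linearly from $p_t$ to $p'_t$. On each of the blocks before and after $t$, run Climb from $p$ toward $p'$ with the walls of $\mathcal S$ in that block. Synchronize these motions. Then move to a vertex of the carrier of the last point in its fiber.*
5. *Follow an edge of $Z$ to a vertex at a level above $\lambda_2$. From there run Climb toward $y$ with $\mathcal U\setminus\{W\}$.*

**Proposition 3.5.** *Let $P$ be a staircase polytope whose chain is $(L,D)$-navigable, with $D\ge K+2$, and has at most $m\ge1$ walls. Any two vertices of $P$ are joined by a polygonal line in $P$ with at most $4m^8(L+2)$ legs, all of whose points are $D$-good.*

**Lemma 3.6.** *Let $P$ be a staircase polytope of type $(d,K)$ and size $n$, with $d\ge1$. The carrier of a $D$-good point of $P$ is affinely isomorphic to a staircase polytope of type $(d-1,K)$ and size at most $n$, with periods of dimension at most $D+2d$.*

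**Theorem 3.7. State Reduction:** *Let $P$ have type $(d,K)$, with $d\ge1$ and at most $q$ facets per period. Any two vertices lie in a connected union of at most $(2N)^\kappa$ faces, where $\kappa$ depends only on $d,K,q$. Each face is the carrier of a $(K+3)$-good point. It has type $(d-1,K)$, size at most $(q+1)N$, and periods of dimension at most $2d+K+3$.*

### 3.3 One state variable and periods with many facets

The periods produced by Theorem 3.7 have bounded dimension but may have many facets. We now handle such periods when $d\le1$.

**Proposition 3.8.** *A staircase polytope of type $(0,K)$ and size $n$, with periods of dimension at most $D$, has diameter at most $(2N)^{\kappa}2^{(K+1)D}n$, where $\kappa$ depends only on $K$.*

For $d=1$, call a period *planar* if $(\mathrm{in},\mathrm{out})$ is injective on it. A planar period is a polygon, a segment or a point, and its walls are its vertices.

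**Lemma 3.9.** *Fix $K$ and $D_0$. Let $P$ have type $(1,K)$, size $n$, and periods of dimension at most $D_0$. Any two vertices lie in a connected set covered by polynomially many faces $P\cap\prod_tG_t$, where each $G_t$ is a face of $R_t$ and all but at most $K+1$ of the $G_t$ are planar.*

Given a tube, call a block $J$ *crowded at $\lambda$* if $Z_J(\lambda)$ meets at least eight edges of some planar period.

**Lemma 3.10.** *In a chain of type $(1,K)$, suppose a tube meets no wall. Then at any one level, at most $17K$ pairwise disjoint blocks are crowded.*

Consequently, Lemma 3.2 applies everywhere except along a bounded number of branches of the bisection tree.

**Lemma 3.11.** *Fix $K$ and $D_0$. Suppose a chain of type $(1,K)$ has periods of dimension at most $D_0$, all but at most $K+1$ of them planar. Then it is $(L,D)$-navigable with $L$ polynomial in $n$ and $D=O(\log 2N)$.*

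A logarithmic $D$ is enough, since the bound in Proposition 3.8 is singly exponential in $D$.

**Theorem 3.12.** *For fixed $K$ and $D_0$, staircase polytopes of type $(1,K)$ with periods of dimension at most $D_0$ have diameter polynomial in their size.*

**Theorem 3.13.** *For fixed $K$ and $q$, staircase polytopes of type $(2,K)$ with at most $q$ facets per period have diameter polynomial in $N$.*

Theorem 2.4 follows from Theorem 3.13 and Lemma 2.7.

## 4 Application to dynamic resource allocation

In the procurement and allocation model of [10], the state is a vector of inventories. Its truncations are special cases of

$$(RA)\qquad y_t=\Lambda_ty_{t-1}+b_t+\sum_j a_{tj}u_{tj},\quad t=1,\ldots,N.$$

Here $y_0$ is given, $\Lambda_t$ is diagonal, and the vectors $a_{tj}$ are arbitrary. Every activity level $u_{tj}$ and every component of $y_t$ has finite lower and upper bounds.

Inventory bounds remain parallel to one another as they pass through periods whose activities are fixed. One application of Theorem 3.7 therefore produces periods with few facets, and we gain a state variable.

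**Theorem 4.1.** *The feasible region of $(RA)$ with three resources, $\nu$ variables and $K$ additional linear equations has diameter at most $(2\nu)^\kappa$, where $\kappa$ depends only on $K$.*

Side inequalities are included by treating their slacks as activities with $a_{tj}=0$.

## 5 Application to constrained non-stationary Markov decision problems

Consider a Markov decision problem with at most $S$ states in each period and finite action sets. As in [10], choose positive weights $\beta_t(s)$. The $N$-horizon constraints are

$$(MDP)\qquad \sum_a z_t(s,a)-\alpha\sum_{s',a}p_{t-1}(s\mid s',a)\,z_{t-1}(s',a)=\beta_t(s),\qquad z\ge0,$$

with $z_0=0$. Without side constraints the vertices are deterministic policies, and one can change actions one at a time. Side constraints, such as limits on expected resource use, can make these changes infeasible. However, positivity of $\beta$ keeps every feasible point off the walls, so Lemma 3.2 applies in any state dimension.

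**Theorem 5.1.** *The feasible region of $(MDP)$ with $K$ additional linear equations has diameter at most $(2N)^{\kappa}$, where $\kappa=O((S+K)\log(S+K+1))$. The bound is independent of the number of actions, the transition probabilities and the discount factor.*

## 6 Conclusions

We proved the polynomial Hirsch conjecture for bounded staircase programs with two state variables, periods of bounded size and a fixed number of side constraints. For extendable CILPs of this form without side constraints, every stage of the Shadow Simplex method admits a short edge path. We do not show that such a path can be chosen monotone, or that a standard pivot rule finds it.

The general fixed state dimension is left open. By Proposition 3.5 and Lemma 3.6, it would suffice to prove that chains with periods of bounded dimension are $(L,D)$-navigable with polynomial $L$ and constant $D$. Our proof of Lemma 3.10 uses the ordering of a scalar state and does not extend directly.

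## A Proofs of Technical Results

### A.1 Proof of Corollary 2.5

Extendability identifies each truncation with a shadow of the compact infinite feasible region. Hence Theorem 2.4 applies at every stage. Every vertex of a shadow is the projection of an extreme point of that region [5].

Lift an optimal vertex of the $N$th shadow. Its cost in the first $N$ periods is at most that of an infinite-horizon optimum. The remaining costs differ by at most $C\alpha^N$. Take $N=\lceil\log(C/\epsilon)/(1-\alpha)\rceil$ and sum the bounds for the first $N$ stages. □

### A.2 Proof of Lemma 2.7

The columns belonging to $x_t$ span at most $r+d+K$ dimensions. A vertex therefore has at most that many positive components in period $t$. Pass to the face on which every variable that vanishes at both given vertices is zero.

Write $B_t=E_tV_t$, where $V_t$ has $d$ rows, and set $E_0=0$ and $V_N=0$. For sufficiently large $M$, let

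$$R_t=\{(s,x_t):E_{t-1}s+A_tx_t=b_t,\ x_t\ge0,\ \mathbf 1x_t\le M,\ \|s\|_\infty\le M\}.$$

Use the maps $\mathrm{in}=s$, $\mathrm{out}=V_tx_t$ and $\sigma=C_tx_t$. The fiber over $(0,0,g)$ is isomorphic to the chosen face, and the facet count is as stated. □

### A.3 Proofs of Lemmas 2.8 and 2.10

In Lemma 2.8 the faces are closed and finite in number. Connectedness gives a sequence of distinct faces, leading from one vertex to the other, in which consecutive faces intersect. Each intersection contains a vertex. Join these vertices within the successive faces.

For Lemma 2.10, part 1 follows by extending directions by zero, and from $G_t(w')\subseteq G_t(w)$. For part 2, fixing the $k-1$ intermediate states imposes $(k-1)d$ equations and leaves the direct sum of the spaces for the blocks. For part 3, the space defining $\varphi_I$ is cut out of a space of dimension $\sum_t\dim G_t$ by $(|I|+1)d$ equations.

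For part 4, the directions of the carrier in the fiber satisfy $K$ more equations, and those of the carrier in $P_I$ satisfy $2d$ fewer. For part 5, a non-zero direction of the carrier of $w_J$ in its fiber would extend by zero to one for $w$. □

### A.4 Proof of Lemma 3.1

Among the unfinished routes, choose one whose current leg ends at the lowest level, and complete that leg. If the level rises, move every other route along its current leg to the new level. Otherwise leave the others in place. Each joint leg completes an original leg. □

### A.5 Proof of Lemma 3.2

Every $Z_J$ inherits the hypotheses, because its points extend to $Z_I$. We construct a route from $(0,x^J)$ to $(1,y^J)$ with $\varphi_J\le K+1$, by induction on the bisection tree.

We use the following observation. In any polytope with a linear level function, a vertex can be joined to any top vertex by a simple edge path of non-decreasing level. One ascends to the top face and then walks within it.

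If $J$ is a single period, $Z_J$ has at most $q+2$ facets and hence at most $2^{q+2}$ vertices. The observation gives the route, and Lemma 2.10(4) bounds its freedom.

Now let $J$ have children $J_1,J_2$, whose routes have $\ell_1,\ell_2$ legs. Synchronize them. This gives a route in $Z_J$ with at most $\ell_1+\ell_2$ legs, on which $\varphi_J\le d+2K+2$ by Lemma 2.10(2).

Consider one leg, with midpoint $(\lambda,w)$. Let $\Phi$ be the carrier of this midpoint in $Z_J$. It contains the leg and has dimension at most $d+2K+3$. Since no wall is met, $\dim G_t(w)\ge d$ for all $t$. By Lemma 2.10(3), the inequality is strict in at most $2d+2K+2$ periods.

If $\dim G_t(w)=d$, every proper face of $G_t(w)$ is a wall, so period $t$ contributes no facet to $\Phi$. Let $\Phi'$ be the part of $\Phi$ between the two end levels of the leg. Then $\Phi'$ has at most $q(2d+2K+2)+2$ facets, and therefore at most $v$ vertices.

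Replace each breakpoint of the synchronized route by a vertex of its carrier in its fiber. At the two ends choose $x^J$ and $y^J$, as the definition of a purification permits. The replacements for the ends of a leg are a bottom vertex and a top vertex of its $\Phi'$. Join them by the observation.

Each point of the new route lies in a face of its fiber of dimension at most one. Thus $\varphi_J\le K+1$. The number of legs is at most $v(\ell_1+\ell_2)$, which gives the stated bound. □

### A.6 Proof of Proposition 3.5

Let $x\ne y$ be vertices of $P$. Append a side function whose unique maximizer over $P$ is $y$. The tube of $x$ and $y$ then projects into $P$, and its top level consists of $y$ alone. If $\mathcal S$ contains all walls, Climb can stop only at $y$.

It remains to verify that Climb meets its specification, that its points are $D$-good, and that it uses few legs. There are now $K+1$ side functions. Basic points and points on edges of a tube have freedom at most $K+2$, so they are $D$-good. By Lemma 2.10(1), every point in the carrier of a $D$-good point is $D$-good.

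*The case $\mathcal S=\emptyset$.* If $Z$ meets no wall, apply navigability to $x$ and a vertex at level $1$. Otherwise let $\lambda^*$ be the lowest level at which $Z$ meets a wall. Each wall determines a face of $Z$, so this level is attained at a vertex $(\lambda^*,p)$ lying on a wall.

If $\lambda^*>0$, this vertex has a neighbor $(\lambda',p')$ with $\lambda'<\lambda^*$. The tube of $x$ and $p'$ meets no wall. Apply navigability, rescale its levels to $[0,\lambda']$, and follow the edge to $p$.

If $\lambda^*=0$, choose a linear function $h$ whose unique minimizer over the bottom fiber is $x$. Among the points of this fiber that lie on walls, let $p$ be a vertex minimizing $h$. If $p=x$, stop. Otherwise $p$ has a neighbor $p'$ in the fiber with $h(p')<h(p)$. Append $h$ temporarily as a second extra side function. The tube of $x$ and $p'$ then meets no wall. Navigability, followed by the last edge, gives a route to $p$ that stays at level $0$ of $Z$.

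In each case at most $L+1$ legs are used, and all points are $D$-good.

*The case $|\mathcal S|=k\ge1$ after Step 1.* We have $|\mathcal T|\ge|\mathcal U|/3\ge k/6$, so the call in Step 3 uses at most $5k/6$ walls.

At least $\lfloor|\mathcal U|/3\rfloor+1\ge k/6$ walls of $\mathcal S$ belong to period $t$ or later. The same holds for period $t$ or earlier. Each call in Step 4 therefore uses at most $5k/6$ walls. Its starting point is basic by Lemma 2.10(5). An empty block is omitted.

At synchronized parameter $\theta$, the end states and side sums of each of the three parts agree with those of $(1-\theta)p+\theta p'$. Hence the combined point lies in $Z$ at level $(1-\theta)\lambda_1+\theta\lambda_2$. It lies on $W$, so every wall-free block is on one side of $t$. The point is thus $D$-good by induction.

The synchronized motion ends either on a wall outside $\mathcal S$ or at level $\lambda_2$. The last leg of Step 4 preserves the level, the walls containing the point, and goodness.

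If the procedure has not stopped, then $\lambda_2<1$ and the current point is a vertex of $Z\cap\{\lambda\ge\lambda_2\}$. It has an ascending edge, as Step 5 requires. Above $\lambda_2$ the tube meets neither $W$ nor any wall of $\mathcal S\setminus\mathcal U$. The final call therefore ends at level $1$ or on a wall outside $\mathcal S$. It uses at most $k/2$ walls.

Let $f(k)$ be the largest number of legs used with at most $k$ walls. We have shown

$$f(0)\le L+1,\qquad f(k)\le4f(\lfloor5k/6\rfloor)+2.$$

Since $(6/5)^8>4$, induction gives $f(k)+1\le4k^8(L+2)$ for $k\ge1$. □

### A.7 Proofs of Lemma 3.6 and Theorem 3.7

Let $w$ be $D$-good. Call $t$ a *separator* if $\dim G_t(w)<d$, and call a maximal interval of other periods a *run*. Use $G_t(w)$ as a new period for each separator. For each run $J$, use $P_J\cap\prod_{t\in J}G_t(w)$. By Lemma 2.10(4), all these polytopes have dimension at most $D+2d$.

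Every interface between new periods adjoins a separator, whose states lie in an affine subspace of dimension at most $d-1$. Restrict the states of both neighbors to that subspace, and embed it in $\mathbb R^{d-1}$. Impose the fixed initial and final states within the first and last new periods. The resulting staircase polytope is the carrier of $w$.

Every facet of a new period comes from a facet of one of its constituent periods. The size therefore does not increase. This proves Lemma 3.6.

For Theorem 3.7, Lemma 3.2 shows that the chain is $(L,K+3)$-navigable with $L$ polynomial in $N$. It has at most $2^qN$ walls. Apply Proposition 3.5, and then Lemma 3.6 to the midpoint of each leg. □

### A.8 Proof of Proposition 3.8

When $d=0$, we have $\varphi_I(w)=\sum_t\dim G_t(w)$. For a vertex $x$ this is at most $K$. Hence each $x_t$ is a convex combination of at most $K+1$ affinely independent vertices of $R_t$. The same holds for a second vertex $y$.

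Let $\widehat R_t$ be an abstract simplex on these at most $2K+2$ vertices. Map it affinely into $R_t$ and pull back the side functions. The chosen convex combinations lift $x$ and $y$. The lifts are basic, because the map is injective on the product of their period carriers.

There are no walls, so Lemma 3.2 gives a route with $(2N)^{\kappa}$ legs on which the freedom is at most $K+1$. Along each leg, all but at most $K+1$ periods stay at vertices of $\widehat R_t$. Their images are vertices of $R_t$. The image of the leg thus lies in a face of dimension at most $(K+1)D$. Apply Lemmas 2.8 and 2.9. □

### A.9 Proof of Lemma 3.9

Let $x,y$ be the vertices, and let $z(\theta)=(1-\theta)x+\theta y$. Define $R_t(\theta)$ as the set of points of $R_t$ having the same two states as $z_t(\theta)$. These sets are the levels of a polytope $Q_t\subseteq[0,1]\times R_t$.

An edge of $R_t(\theta)$ is determined in direction by the two state equations and at most $D_0$ facets. All edge directions therefore belong to a set $\mathcal E_t$ of polynomial size that is independent of $\theta$.

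Choose linear objectives $c^0,c^1$ whose unique minimizers over $P$ are $x,y$. Take any $K+2$ directions from the sets $\mathcal E_t$ of distinct periods. Their span contains a subspace of dimension at least two on which the linear parts of the side functions vanish. There are finitely many such choices. After a small perturbation, $c^0$ and $c^1$ are linearly independent on each of these subspaces.

Minimize $c^\theta=(1-\theta)c^0+\theta c^1$ over $P\cap\prod_tR_t(\theta)$. These feasible sets are non-empty levels of a polytope, so they vary continuously. The graph of the minimizers is compact and has a non-empty convex fiber over each $\theta\in[0,1]$. It is therefore connected. Its projection into $P$ contains $x$ and $y$.

For a minimizer $w$, linear programming duality gives $\mu\in\mathbb R^K$ such that each $w_t$ minimizes $c_t^\theta+\mu\sigma$ over $R_t(\theta)$. This minimizer is non-unique in at most $K+1$ periods. Otherwise there would be optimal edges in $K+2$ periods, and $c^\theta$ would vanish on one of the subspaces above.

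In those exceptional periods put $G_t=R_t$. Elsewhere put $G_t=G_t(w)$. The latter faces are planar, since $w_t$ is a vertex of $R_t(\theta)$.

It remains to count the tuples $(G_t)$. The levels of the vertices of all $Q_t$ divide $[0,1]$ into polynomially many points and open intervals. Within each piece, the carriers in $R_t$ of the vertices of $R_t(\theta)$ are fixed, and so are their cones of feasible directions.

Which vertex, if any, is the unique minimizer is then determined by the signs of $c_t^\theta+\mu\sigma$ along the directions in $\mathcal E_t$. These are the signs of polynomially many affine functions of $(\theta,\mu)\in\mathbb R^{K+1}$. A hyperplane arrangement in fixed dimension has polynomially many faces, which proves the bound. □

### A.10 Proof of Lemma 3.10

Fix $\lambda$ and a crowded block $J$. We first claim that there is a vector $g_J\in\mathbb R^K$ with the following property. For every $\gamma\in[-1/16,1]$, some point of $P_J$ has the same end states as $z(\lambda)_J$ and has side sums differing from its side sums by $\gamma g_J$. For $\gamma=1$, this point can be chosen on a wall.

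Identify the relevant planar period $R_t$ with its polygon of states. Choose eight points of $Z_J(\lambda)$ whose components in period $t$ lie on distinct edges. These eight boundary points are not vertices, since no wall is met.

Choose three of them spanning a triangle of largest area, and let $w^1,w^2,w^3$ be the corresponding points of $Z_J(\lambda)$. Give the plane the Euclidean metric in which this triangle is equilateral with side $1$. Its inradius exceeds $1/4$. By maximality, all eight boundary points lie in an equilateral triangle of side $2$.

The eight points divide the boundary of $R_t$ into eight arcs. At most three arcs turn through more than $\pi/2$. Each of the functions $\mathrm{in}$ and $\mathrm{out}$ is monotone on all but at most two arcs. Some arc therefore turns through at most $\pi/2$ and has both functions monotone.

Let its ends be $w_t,w'_t$, with $w,w'\in Z_J(\lambda)$, and let $V$ be a vertex on it. The angle condition gives $|V-w_t|\le|w'_t-w_t|\le2$. Monotonicity gives $\rho,\rho'\in[0,1]$ with

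$$\mathrm{in}(V)=(1-\rho)\,\mathrm{in}(w_t)+\rho\,\mathrm{in}(w'_t),\qquad \mathrm{out}(V)=(1-\rho')\,\mathrm{out}(w_t)+\rho'\,\mathrm{out}(w'_t).$$

Define a direction $\eta$ by

$$\eta_\tau=\begin{cases}\rho\,(w'_\tau-w_\tau),&\tau<t,\\ V-w_t,&\tau=t,\\ \rho'(w'_\tau-w_\tau),&\tau>t.\end{cases}$$

It preserves the linking equations and the end states of $J$. The point $w+\eta$ belongs to $P_J$ and lies on the wall $V$. Let $g_J$ be the change in the side sums along $\eta$. The points $w+\gamma\eta$ prove the claim for $0\le\gamma\le1$.

For negative $\gamma$, put

$$\bar w=\tfrac14(w+w')+\tfrac16(w^1+w^2+w^3)\in Z_J(\lambda).$$

Outside period $t$, each component of $\bar w-\eta/16$ is a convex combination of components of these five points. In period $t$ it equals

$$\tfrac14(w_t+w'_t)+\tfrac12\big(o-(V-w_t)/8\big),$$

where $o$ is the center of the triangle. The point in parentheses lies in the triangle, because $|V-w_t|/8\le1/4$. Thus $\bar w+\gamma\eta\in P_J$ for $-1/16\le\gamma\le0$. This proves the claim.

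Now suppose there are $17K+1$ disjoint crowded blocks. Maximize $\sum_J\gamma_J$ subject to

$$\sum_J\gamma_Jg_J=0,\qquad -1/16\le\gamma_J\le1.$$

The optimal value is non-negative. At an optimal vertex, at most $K$ coordinates lie strictly between their bounds. If no coordinate equals $1$, the value is at most $K-(16K+1)/16<0$. Hence some coordinate equals $1$.

Use the points supplied by the claim on these blocks, and use $z(\lambda)$ elsewhere. The result belongs to the tube and lies on a wall, a contradiction. □

### A.11 Proof of Lemma 3.11

Let $K'\le K+2$ be the number of side functions in use. Let $x,y\in P_I$ be basic points whose tube meets no wall.

For each block $J$ of the bisection tree and each facet of a planar period in $J$, consider the levels at which $Z_J$ meets that facet. They form a closed interval or the empty set. Call the endpoints of these intervals, together with $0$ and $1$, *critical*. There are $O(n\log2N)$ critical levels. Fix a purification of $z(\lambda)$ at each one.

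Let $a<b$ be consecutive critical levels. Mark every non-planar singleton and every tree block crowded at $a$ or $b$, together with all their ancestors. The minimal marked blocks are disjoint. By Lemma 3.10, there are at most $34K'+K+1$ of them. The marked singletons and the maximal unmarked blocks therefore form a partition $\mathcal J$ of $I$ into $O(\log2N)$ blocks.

Let $J\in\mathcal J$ be unmarked. Any facet met by $Z_J$ between $a$ and $b$ is met at $a$ or at $b$. Thus this part of the tube meets at most $14$ facets of each period. Lemma 3.2 gives a route from $z(a)^J$ to $z(b)^J$ with polynomially many legs and $\varphi_J\le K'+1$.

For a marked singleton, join $z(a)^J$ to $z(b)^J$ by one leg. On it $\varphi_J\le D_0$.

Synchronize these routes over $[a,b]$. The result lies in $Z_I$ and has $\varphi_I=O(\log2N)$ by Lemma 2.10(2). By the definition of a purification, $z(a)^I$ lies in the carrier of its first point and $z(b)^I$ lies in the carrier of its last point. Add one leg at each end to reach them. Lemma 2.10(1) preserves the bound on freedom.

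Concatenating over all consecutive critical levels gives the required route from $x$ to $y$. □

### A.12 Proofs of Theorems 3.12 and 3.13

By Lemmas 2.8 and 3.9, it suffices to prove Theorem 3.12 when all but at most $K+1$ periods are planar. The periods have bounded dimension, so the chain has polynomially many walls.

Apply Lemma 3.11, Proposition 3.5 and Lemma 3.6. Any two vertices are connected through polynomially many faces of type $(0,K)$ and size at most $n$, whose periods have dimension $O(\log2N)$. Each of these faces has polynomial diameter by Proposition 3.8. Lemma 2.8 completes the proof.

For Theorem 3.13, apply Theorem 3.7 with $d=2$. Each resulting face satisfies Theorem 3.12 with $D_0=K+7$. Apply Lemma 2.8 again. □

### A.13 Proof of Theorem 4.1

Give each activity its own period $Q\times[\underline u,\overline u]$, with $\mathrm{in}(s,u)=s$ and $\mathrm{out}(s,u)=s+au$. Here $Q\subset\mathbb R^3$ is a cube containing all feasible intermediate states in its interior.

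Follow the activities of time $t$ by a storage period, which is the box of permitted inventories. Its maps are $\mathrm{in}(y)=y$ and $\mathrm{out}(y)=\Lambda_{t+1}y+b_{t+1}$, with zero output at the last time. Fix the initial state at $\Lambda_1y_0+b_1$. This gives a chain of type $(3,K)$ with at most $\nu$ periods and at most eight facets per period.

Apply Theorem 3.7, and consider a run of one resulting face, as in Section A.7. Every period carrier in the run has dimension at least three. An activity that is not fixed on its carrier has a carrier of dimension four. By Lemma 2.10(3), the run contains at most $K+6$ such activities.

These activities divide the run into at most $K+7$ stretches. Within a stretch, each coordinate of each state is an affine function of the same coordinate of the first state. All state bounds in the stretch therefore reduce to at most six inequalities. The run has at most $6(K+7)+2(K+6)$ facets, and a separator has at most eight.

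Each face is thus of type $(2,K)$ with a bounded number of facets per period. Theorem 3.13 and Lemma 2.8 finish the proof. □

### A.14 Proof of Theorem 5.1

Add independent variables fixed at $1$, if necessary, so that each period has exactly $S$ equations. The columns of a period span at most $2S+K$ dimensions. Restricting to the supports of two given vertices leaves at most $4S+2K$ variables per period.

Let $R_t=\{z_t\ge0:\mathbf 1z_t\le M\}$, where $M$ is large enough that the last inequality is slack at every feasible point. Set

$$\mathrm{in}(z_t)(s)=\sum_az_t(s,a),\qquad \mathrm{out}(z_t)(s)=\beta_{t+1}(s)+\alpha\sum_{s',a}p_t(s\mid s',a)z_t(s',a),$$

with zero output in the last period. The restricted feasible region is a staircase polytope of type $(S,K)$ with at most $q=4S+2K+1$ facets per period.

Since $\beta>0$, every feasible $z_t$ has at least $S$ positive components. Its carrier has dimension at least $S$, so no wall is met. Lemma 3.2 joins the two vertices by a route whose legs lie in faces of dimension at most $K+1$. Lemmas 2.8 and 2.9 bound their distance by

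$$2^{q+2}(2v)^{\lceil\log_2N\rceil}\,2^{K+1}qN,\qquad v=(q(2S+2K+2)+2)^{S+2K+3}.$$

This is at most $(2N)^\kappa$ with $\kappa=O((S+K)\log(S+K+1))$. □
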